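# The Worst-Case Growth Rate of Node Counting in Undirected Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Node Counting is a real-time search method that repeatedly moves to a least visited neighbor of its current state. Koenig and Szymanski showed that it can need $\Omega(n^{\sqrt{(1/6-\epsilon)n}})$ action executions to reach a goal in an undirected domain with $n$ states. The published upper bounds are much larger. In this paper, we determine the worst case, taken over all undirected domains and all ways of breaking ties, up to a polynomial factor: it lies between $4^{n/5}/n^{60}$ and $16n^5\,4^{n/5}$. The base of the exponential is therefore exactly $4^{1/5}=1.3195\ldots$. The upper bound holds for every undirected domain and every tie-breaking rule. The lower bound holds on trees of bounded degree with a suitably chosen deterministic tie-breaking rule.

&nbsp;

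Real-time search methods (Korf 1990) alternate between a small amount of local planning and the execution of an action. They store a value for each state, and their performance depends strongly on how they update these values. Learning Real-Time A* (LRTA*) stores estimates of goal distances and needs at most quadratically many action executions. Node Counting stores visit counts. (Koenig and Szymanski 1999) showed that its performance is not polynomial even on undirected trees. Their lower bound has the form $2^{\Theta(\sqrt n\log n)}$, where $n$ is the number of states, and leaves open how slow Node Counting can actually be.

We answer this question for undirected domains and worst-case tie breaking. Up to a polynomial factor, the answer is $4^{n/5}$. The constant comes from a star with four leaves, which uses five states to multiply visit counts by four. Two things have to be proved. First, stars can be chained so that almost all of them contribute this factor. This is not automatic, since Node Counting has to be turned back many times on its way to the goal, and the states that turn it back must be few. We show that $O(\log n)$ additional states suffice. Second, no other arrangement of states is more efficient than these stars, even if the domain is dense or has many cycles. We show this by bounding the visit counts of adjacent states against each other, using ratios that depend only on the domain.

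## Notation

A domain consists of a finite set $S$ of $n$ states, a start state, and a nonempty set of goal states. We write $N(v)\neq\emptyset$ for the set of successors of state $v$, and $N(U)=\bigcup_{v\in U}N(v)$ for $U\subseteq S$. The domain is *undirected* if $w\in N(v)$ implies $v\in N(w)$. We then regard it as a graph and call $v$ and $w$ neighbors. Self-loops are allowed. Parallel actions make no difference.

## Node Counting and LRTA*

Both methods maintain a *u-value* $u(v)$ for each state $v$, initially zero. As long as the current state $v$ is not a goal state, they choose a successor $w\in N(v)$ with minimal u-value, update $u(v)$, and move to $w$. They differ only in the update.

| Method | Value-update rule |
|---|---|
| Node Counting | $u(v):=1+u(v)$ |
| LRTA* | $u(v):=1+u(w)$ |

For Node Counting, $u(v)$ is thus the number of departures from $v$ so far, and the sum of all u-values is the number of action executions.

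## Assumptions

We consider undirected domains in which a goal state can be reached from the start state. Ties may be broken arbitrarily unless we specify a rule.

If Node Counting is never stopped, it visits every state in the connected component of the start state infinitely often. Otherwise, some state $v$ that is visited infinitely often has a neighbor $w$ that is not. Some successor of $v$ is entered from $v$ infinitely often. Its u-value eventually exceeds the final u-value of $w$, after which it cannot be chosen at $v$, a contradiction. In particular, Node Counting reaches a goal state.

## Performance of Node Counting

Let $W(n)$ be the largest number of actions that Node Counting executes before it reaches a goal state. The maximum is over all domains with $n$ states that satisfy our assumptions and all ways of breaking ties.

(Koenig and Szymanski 1999) proved that $W(n)=\Omega(n^{\sqrt{(1/6-\epsilon)n}})$ for every constant $0<\epsilon<1/6$; see also (Koenig *et al.* 2001). (Koenig 2010) pointed out that the known examples have unbounded degrees. (Akash *et al.* 2017), who call the method LFV-v, give a lower bound of $\Omega(n^{\sqrt n/2})$ and an upper bound of $O(n\delta^d)$ for maximum degree $\delta$ and diameter $d$. Their argument multiplies degrees along a shortest path. Since these degrees sum to at most $3n$, it also shows that $W(n)=2^{O(n)}$, but it does not identify the base. We are not aware of better published bounds. Our main result is the following.

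**Theorem 1** *For all $n\geq2$,*
$$\frac{4^{n/5}}{n^{60}}\;\leq\;W(n)\;\leq\;16\,n^5\,4^{n/5}.$$
*The lower bound holds on trees with one goal state and maximum degree at most 283, for a deterministic tie-breaking rule whose order of preference depends only on the current state and the tied u-value.*

The next section proves the lower bound, and the one after it proves the upper bound.

## Performance of Node Counting on Trees

We borrow two ideas. Attaching leaves to the vertices of a path in order to multiply u-values is due to (Koenig and Szymanski 1999). So is visiting the leaves of only every second vertex on the first descent, which (Akash *et al.* 2017) do as well. Both constructions turn Node Counting back by varying the number of leaves along the path, and their paths have only $\Theta(\sqrt n)$ vertices. We instead use long paths with exactly four leaves per vertex. A gadget of constant size at the end of each path creates exact ties that spread along the path, and these ties let us turn Node Counting back.

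**The trees.** Our trees consist of *hubs*, their *leaves*, and the goal vertex, which does not count as a leaf. The start vertex is a hub called the *root*. It has at least 112 leaves, and we regard the goal vertex as its parent. By the *children* of a hub we mean only those that are hubs.

The remaining hubs form blocks. A *block of size* $h\geq0$, with $\ell=4h+2$, consists of

- a path of hubs $v_{\ell+1},v_\ell,\ldots,v_0$ with four leaves each, where $v_{j+1}$ is the parent of $v_j$, and
- two children $z$ and $z'$ of $v_0$ with 64 leaves each.

It has $5(\ell+2)+130=20h+150$ vertices. We call $v_{\ell+1}$ its *top hub*. The top hub of the first block is the child of the root. The top hub of every later block is the child of hub $z$ of the preceding block (Figure 1).

```
goal -- root -- block 1 -- block 2 -- ... -- block m

... -- v(l+1) -- v(l) -- ... -- v(1) -- v(0) -- z -- ...
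                                         |
                                         z'
```

Figure 1: A Tree and One of Its Blocks (Leaves Omitted)

**The tie-breaking rule.** Let $\lambda_0=0$ and $\lambda_s=4\lambda_{s-1}+s$. This sequence begins $0,1,6,27,112,453,1818$. Since $\lambda_s/4^s=\sum_{i\leq s}i4^{-i}<4/9$, we have
$$\lambda_s<4^s/2\quad(s\geq0),\qquad \lambda_s\geq4^{s-1}\quad(s\geq1),\qquad \lambda_{s-1}<\lambda_s-1\quad(s\geq2).\tag{1}$$

Suppose that Node Counting is at a hub and the smallest u-value of its neighbors is $x$. If the hub is *eager at $x$*, ties are broken in the order parent, children, leaves. If it is *patient at $x$*, they are broken in the order leaves, children, parent. Hub $z$ is preferred to $z'$, and the leaves are ordered in any fixed way. The hubs behave as follows:

- The root and the hubs $z$ and $z'$ are always patient.
- Top hubs are always eager.
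- For $0\leq j\leq\ell$, hub $v_j$ is patient at the values $\lambda_s-1$ with $s\geq1$ and $s\equiv j\pmod 2$. It is eager at all other values, which by (1) include the values $\lambda_s$ with $s\equiv j\pmod 2$.

A *hop* is a move from a hub to its parent (an *up hop*) or to a child (a *down hop*). Its *level* is the u-value of its destination at the time of the move. Its *rank* is $c$ if it is the $c$th hop from its hub.

**Lemma 1** *The levels of successive hops from a hub are nondecreasing. Immediately after a hop of level $x$ and rank $c$ from a hub $v$ with $k$ leaves,*
$$u(v)=\begin{cases}kx+c&\text{if $v$ is eager at $x$,}\\ k(x+1)+c&\text{if $v$ is patient at $x$.}\end{cases}$$

**Proof:** The level of a hop is the smallest u-value of the parent and children of $v$, and u-values never decrease. This proves the first claim.

At the time of the hop, every leaf of $v$ has u-value at least $x$, and at least $x+1$ if $v$ is patient at $x$. At all earlier times, the destination of the hop had u-value at most $x$. Thus, a leaf was entered only when its u-value was at most $x$, and at most $x-1$ if $v$ is eager at $x$. Every leaf has therefore been entered exactly $x$ times in the eager case and $x+1$ times in the patient case. The remaining departures from $v$ are its $c$ hops. ■

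The hops along an edge between two hubs alternate in direction and begin with a down hop. We call the next one the *pending hop* of the edge. The u-value of its destination cannot change before it is executed, because Node Counting is on the other side of the edge. Its level is therefore already determined.

The *level sequence* $a_0,a_1,\ldots$ of the edge lists the levels of its executed hops, followed by the level of the pending one. Thus $a_0=0$, and $a_t$ is the u-value that the $t$th hop leaves behind. Even indices belong to down hops and odd indices to up hops. All statements about level sequences refer to those terms that exist.

Lemma 1 gives $a_t\geq4a_{t-1}+1$, and hence $a_t\geq4^{t-1}$ for $t\geq1$. Let $q\geq0$ be an integer, and consider a hop of level less than $4^q$ from a hub other than the root. This hop and all earlier ones from the same hub have indices at most $q$ in their level sequences. Consequently,
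$$\text{its rank is at most } q+1 \text{ if the hub has at most one child, and at most } 2q+2 \text{ otherwise.}\tag{2}$$

We first estimate the level sequences at the two ends of a block.

**Lemma 2** *(a) The level sequence $(a_t)$ of the edge between $v_{\ell+1}$ and $v_\ell$ satisfies $\lambda_{t-1}<a_t\leq\lambda_t$ for $t\geq1$.*

*(b) The level sequence $(b_t)$ of the edge between $v_0$ and either of its children satisfies $256^i/2<b_{2i}<256^i$ for $i\geq1$.*

**Proof:** (a) We have $a_t\geq4^{t-1}>\lambda_{t-1}$. We prove $a_t\leq\lambda_t$ by induction, starting with $a_0=\lambda_0$. The $t$th hop has level $a_{t-1}\leq\lambda_{t-1}<4^{t-1}$, so its rank is at most $t$ by (2). If $t$ is odd, it leaves the top hub, which is eager. If $t$ is even, it leaves $v_\ell$, which is eager at $a_{t-1}$ because $\ell$ is even and $\lambda_{t-2}<a_{t-1}<\lambda_t-1$. In both cases, $a_t\leq4\lambda_{t-1}+t=\lambda_t$.

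(b) Hub $v_0$ is eager at zero, so Lemma 1 and (2) give $b_1\in\{1,2\}$. Its children are patient, so $129\leq b_2\leq194$. The lower bound now follows from $b_{2i+2}\geq256\,b_{2i}$.

If $i\geq1$ and $b_{2i}<4^{4i}$, then Lemma 1 and (2) give first $b_{2i+1}\leq4b_{2i}+8i+6<4^{4i+2}$ and then
$$b_{2i+2}\leq64(b_{2i+1}+1)+4i+3\leq256\,b_{2i}+1000\,i.$$
By induction, every quotient $b_{2i}/256^i$ is therefore at most
$$\frac{194}{256}+\sum_{k\geq1}\frac{1000\,k}{256^{k+1}}=\frac{194}{256}+\frac{1000}{255^2}<1.\qquad■$$

Part (b) and (1) imply
$$b_{2i}>\lambda_{4i}\quad(i\geq1)\qquad\text{and}\qquad b_{2i}<\lambda_{4i+2}-1\quad(i\geq0).\tag{3}$$

Inside a block, we need exact values. For $1\leq j\leq\ell$, let $e_j$ be the edge between $v_j$ and $v_{j-1}$. We assign the *scales* $0,1,2,\ldots$ to the successive hops along $e_j$ if $j$ is even, and the scales $1,2,3,\ldots$ if $j$ is odd. The scale of a hop from $v_j$ then has the parity of $j$. For $j,s\geq0$ of equal parity, define
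$$D(j,s)=\frac{s+\min(j,s)}{2}\bmod 2,\qquad\text{so that}\qquad D(j+1,s+1)=1-D(j,s).\tag{4}$$
At an inner hub $v_j$, this bit will tell us whether the down hop of scale $s\geq1$ comes before the up hop of scale $s$.

**Lemma 3** *The following statements hold in every block.*

*(a) An executed or pending hop of scale $s$ has level $\lambda_s-1$ or $\lambda_s$. If it is a down hop from $v_j$, its level is $\lambda_s-D(j,s)$.*

*(b) An executed hop of scale $s$ has rank $s$ or $s+1$. If it is an up hop from $v_j$, its rank is $s+D(j,s)$.*

*(c) If $0<j<\ell$ and $D(j,s)=1$, then an up hop of scale $s$ from $v_j$ is preceded by the down hop of scale $s$ from $v_j$. An up hop of scale $s$ from $v_0$ is preceded by exactly $\lceil s/4\rceil$ hops to each child of $v_0$.*

**Proof:** by induction on the number of executed hops. Initially, the pending hop of $e_j$ is a down hop of level zero. This equals $\lambda_0-D(j,0)$ for even $j$ and $\lambda_1-D(j,1)$ for odd $j$.

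Now suppose that Node Counting executes a hop of scale $s$ from $v_j$. Its level $x$ is $\lambda_s-1$ or $\lambda_s$. All earlier hops from $v_j$ have levels at most $x$, and all pending hops from $v_j$ have levels at least $x$. We establish (b) and (c) in three cases.

*Case $0<j<\ell$.* By (a) and (1), hops from $v_j$ with smaller scales have strictly smaller levels. Thus, all hops from $v_j$ with scales below $s$ have been executed, and none with scales above $s$. If $s=0$, the hop is a down hop of rank one. If $s\geq1$, there are $s-1$ hops with smaller scales: two for each positive scale of the same parity, and one of scale zero if $j$ is even. The two hops of scale $s$ thus receive the ranks $s$ and $s+1$.

Consider the moment when the first of these two hops is chosen. If $D(j,s)=1$, the down hop has level $\lambda_s-1$. It either has the smaller level or wins the tie, since $v_j$ is patient at $\lambda_s-1$. If $D(j,s)=0$, the down hop has level $\lambda_s$. The up hop then either has the smaller level or wins the tie, since $v_j$ is eager at $\lambda_s$. This proves (b) and (c).

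*Case $j=0$.* The hop is an up hop, and $s\geq2$ is even. Let $i$ be the number of earlier hops to a given child. The pending hop to this child has level $b_{2i}\geq x$, so $s\leq4i$ by (3). In particular, $i\geq1$. The last executed hop to this child has level $b_{2i-2}\leq x$, so $s>4(i-1)$, by (3) if $i\geq2$ and trivially if $i=1$. Hence $i=\lceil s/4\rceil$. The rank of the hop is therefore $s/2+2\lceil s/4\rceil=s+D(0,s)$.

*Case $j=\ell$.* The hop is a down hop, and $s$ is even. Let $i$ be the number of earlier up hops from $v_\ell$. Lemma 2(a) gives $x\leq a_{2i+1}<\lambda_{2i+2}-1$, so $s\leq2i$. If $i\geq1$, it also gives $x\geq a_{2i-1}>\lambda_{2i-2}$, so $s\geq2i$. Thus, $s/2$ up hops and $s/2$ down hops precede the hop, and its rank is $s+1$.

It remains to verify (a) for the new pending hop, which has scale $s+1$. Let $c\in\{s,s+1\}$ be the rank of the executed hop. Hub $v_j$ is patient at $x$ if $x=\lambda_s-1$ and eager at $x$ if $x=\lambda_s$. In both cases, Lemma 1 gives
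$$u(v_j)=4\lambda_s+c=\lambda_{s+1}-(s+1-c),$$
which is $\lambda_{s+1}-1$ or $\lambda_{s+1}$. If the new pending hop is a down hop, then it leaves $v_{j+1}$ and $c=s+D(j,s)$. Its level is then $\lambda_{s+1}-D(j+1,s+1)$ by (4). ■

Table 1 illustrates the lemmas for a root with 112 leaves and a single block of size zero. Its entries can be recomputed from Lemma 1.

| Edge | Level sequence at termination |
|---|---|
| $v_3v_2$ | 0, 1, 6, 26, 108, 435, 1746 |
| $e_2$ (scales $0,\ldots,6$) | 0, 1, 6, 27, 111, 453, 1818 |
| $e_1$ (scales $1,\ldots,7$) | 0, 5, 27, 112, 452, 1817, 7279 |
| $v_0z$ | 0, 1, 129, 521, 33410 |

Table 1: Level Sequences in a Small Tree

We can now show that a block of size $h$ multiplies levels by about $256^h$, provided that the levels above it are already large enough.

**Lemma 4** *Let $p\geq\max(h,1)$ be an integer, and assume that the top hub of a block of size $h$ makes an up hop of level greater than $\lambda_{4p}$. Then hub $z$ of this block makes an up hop of level greater than $2\cdot256^{p+h}$. If there is a next block, then its top hub makes an up hop of level greater than $\lambda_{4(p+h)}$.*

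**Proof:** Let $i=p+h$. At the time of the assumed hop, $u(v_\ell)>\lambda_{4p}$. This u-value is a term $a_t$ with even $t$ of the sequence in Lemma 2(a), so $t\geq4p+2$. The up hop from $v_\ell$ of level $a_{4p+1}>\lambda_{4p}$ has therefore been executed.

When that hop was executed, the pending down hop from $v_\ell$ also had a level greater than $\lambda_{4p}$. Its scale was thus at least $4p+2$ by Lemma 3(a). Hence, the up hop of scale $4p+1$ from $v_{\ell-1}=v_{4h+1}$ has been executed.

Suppose that the up hop of scale $s$ from $v_j$ has been executed, where $0<j<\ell$, $j\leq s$ and $j+s=4i+2$. Then $D(j,s)=1$, so the down hop of scale $s$ from $v_j$ came first. In between, Node Counting returned to $v_j$ with the up hop of scale $s+1$ from $v_{j-1}$. We apply this step repeatedly, starting with $(j,s)=(4h+1,4p+1)$. It follows that the up hop of scale $4i+2$ from $v_0$ has been executed.

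By Lemma 3(c), that hop was preceded by $i+1$ hops to $z$, and thus by $i+1$ hops back. The last of these has level $b_{2i+1}\geq4b_{2i}>2\cdot256^i$, which proves the first claim.

At the time of this hop from $z$, the top hub of the next block has a u-value greater than $2\cdot256^i>\lambda_{4i+1}$. Its most recent departure was an up hop. If the level of that hop were at most $\lambda_{4i}<4^{4i}$, then Lemma 1 and (2) would bound this u-value by $4\lambda_{4i}+4i+1=\lambda_{4i+1}$, a contradiction. ■

**Proof of the lower bound in Theorem 1:** For an integer $H\geq1$, define $m$ by $2^{m-1}\leq H<2^m$. We use $m$ blocks, with sizes $h_k=2^{k-1}$ for $k<m$ and $h_m=H+1-2^{m-1}$. These sizes sum to $H$ and satisfy
$$h_k\leq1+h_1+\cdots+h_{k-1}\qquad(1\leq k\leq m).$$

The root is patient, so its first hop leaves it with a u-value of at least $113>\lambda_4$. Node Counting has to return to the root to reach the goal vertex. Thus, the first block satisfies the assumption of Lemma 4 with $p=1$. Applying the lemma to each block in turn yields a hop of level greater than $2\cdot256^{H+1}$. Since a level is a u-value, Node Counting executes more than $256^H$ actions.

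With 112 leaves at the root, the tree has $n(H)=114+20H+150m$ vertices. Note that $n(1)=284$ and $n(H+1)\leq n(H)+170$. Given $n\geq284$, choose the largest $H$ with $n(H)\leq n$, and give the root $n-n(H)\leq169$ additional leaves. All degrees are then at most 283. From $n<284+20H+150m$ and $4\cdot2^m\leq8H\leq n$, we obtain
$$4^{n/5}<2^{120}\cdot256^H\cdot2^{60m}=256^H\,(4\cdot2^m)^{60}\leq256^H\,n^{60}.$$
For $2\leq n<284$, we have $4^{n/5}\leq n^{60}$, so any path with distinct start and goal vertices suffices. ■

## Performance of Node Counting in Arbitrary Undirected Domains

We now show that no undirected domain is worse than these trees by more than a polynomial factor. The claimed bound increases with $n$, so we can restrict the domain to the connected component of the start state. We assume in this section that the domain is connected.

We first assign a ratio to every state. Let every state distribute one unit among its neighbors. Write $\phi(v,w)\geq0$ for the amount that $v$ receives from $w$, and $\rho(v)=\sum_w\phi(v,w)$ for the total that $v$ receives. Fix a distribution that minimizes $\sum_v\rho(v)^2$. It exists by compactness, and $\rho$ is unique by strict convexity. Let $\mu(w)=\min_{v\in N(w)}\rho(v)$.

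These ratios are not new. They form a lexicographically optimal base in the sense of (Fujishige 1980) and correspond to the bottleneck decomposition that (Wu and Zhang 2007) use for exchange markets on graphs. The next lemma states known properties of them, which we prove for completeness.

**Lemma 5** *If $\phi(v,w)>0$, then $\rho(v)=\mu(w)$. Moreover, $\rho(w)\mu(w)=1$ for every state $w$.*

**Proof:** If $\phi(v,w)>0$ and $\rho(v)>\mu(w)$, then $w$ could decrease the sum of squares by shifting a small amount from $v$ to a neighbor that receives less. This proves the first claim. Since $w$ gives a positive amount to some neighbor, it follows that $\mu(w)>0$ for all $w$, and thus $\rho(v)>0$ for all $v$.

Neighbors $v$ and $w$ satisfy $\mu(v)\leq\rho(w)$. Therefore,
$$\sum_v\rho(v)\mu(v)=\sum_{v,w}\phi(v,w)\mu(v)\leq\sum_{v,w}\phi(v,w)\rho(w)=\sum_w\rho(w)=n.$$
The first claim gives $\sum_w1/\mu(w)=\sum_{v,w}\phi(v,w)/\rho(v)=n$, and hence
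$$\sum_w\frac1{\rho(w)\mu(w)}=\sum_{v,w}\frac{\phi(v,w)}{\rho(w)\rho(v)}\leq\sum_{v,w}\frac{\phi(v,w)}{\mu(v)\rho(v)}=\sum_v\frac1{\mu(v)}=n.$$
Adding the two inequalities proves the second claim, since $x+1/x>2$ for every positive $x\neq1$. ■

Call an edge between $v$ and $w$ *tight* if $\rho(v)\rho(w)=1$. By Lemma 5, amounts are passed only along tight edges. In particular, every state has a tight edge. The connected components of the tight edges partition $S$ into *clusters*.

Along the tight edges of a cluster $C$, the ratios alternate between some number $r_C\geq1$ and $1/r_C$. If $r_C>1$, then the set $B\neq\emptyset$ of states in $C$ with ratio $r_C$ receives exactly the units of $C\setminus B$. Thus, $r_C=|C\setminus B|/|B|\leq|C|-1$.

Every positive integer $c$ satisfies $c-1\leq4^{c/5}$. This can be checked directly for $c\leq5$, and it follows by induction for larger $c$ since $5/4<4^{1/5}$. Consequently,
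$$R:=\prod_Cr_C\leq\prod_C4^{|C|/5}=4^{n/5}.\tag{5}$$

It remains to relate the ratios to the behavior of Node Counting. We let it continue forever after it has reached a goal state. Let $\sigma_t$ be its state and $u_t$ its u-values after $t$ action executions, and let
$$\alpha_t=u_t(\sigma_t),\qquad\beta_t=u_t(\sigma_{t+1})=\min_{w\in N(\sigma_t)}u_t(w).$$
For every state $v$ and integer $i\geq0$, there is exactly one time $t$ with $\sigma_t=v$ and $\alpha_t=i$. Moreover,
$$\alpha_{t+1}\leq\beta_t+1\qquad\text{and}\qquad\beta_{t+1}\leq\alpha_t+1.\tag{6}$$
The second inequality holds because $\sigma_t$ is a successor of $\sigma_{t+1}$.

For real numbers $a,b,r>0$, define
$$F(a,b)=|\{t:\alpha_t<a,\ \beta_t<b\}|\qquad\text{and}\qquad\nu(r)=\sum_v\min(r,\rho(v)).$$
One can view the moves counted by $F(rb,b)$ as a flow in which every state sends at most about $rb$ units and receives at most about $b$ units. The next lemma shows, in effect, that Node Counting makes this flow nearly as large as possible.

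**Lemma 6** *For all $r,b>0$, it holds that $F(rb,b)\geq\nu(r)\,b-7n\sqrt{rb}$.*

**Proof:** *Step 1: $F$ is almost symmetric.* Suppose that time $t$ is counted by $F(a,b)$. By (6), time $t+1$ is counted by $F(b,a)$ unless $\alpha_{t+1}=\lceil b\rceil$ or $\alpha_t=\lceil a\rceil-1$. Each of these exceptions occurs at most $n$ times. Hence $F(a,b)\leq F(b,a)+2n$.

Let $\tau(v,a)$ be the time $t$ with $\sigma_t=v$ and $\alpha_t=\lceil a\rceil-1$. Define
$$X(a,b)=\{v:\beta_{\tau(v,a)}<b\},\qquad\Phi(a,b)=\int_0^a|X(x,b)|\,dx.$$
The function $\Phi$ is nonnegative and nondecreasing in both arguments. Since $F(a,b)=\Phi(\lceil a\rceil,b)$, we have $\Phi\leq F\leq\Phi+n$. Thus, for all $a,b>0$,
$$|\Phi(a,b)-\Phi(b,a)|\leq3n.\tag{7}$$

*Step 2: the sets $X(a,b)$ and $X(b,a)$ cover all edges.* Let $v$ and $w$ be neighbors. If $\tau(v,a)\leq\tau(w,b)$, then the u-value of $w$ at time $\tau(v,a)$ is at most $\lceil b\rceil-1<b$, and so $v\in X(a,b)$. Otherwise, the same argument gives $w\in X(b,a)$.

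The numbers $\phi(v,w)\min(1,r/\rho(v))$ sum to $\nu(r)$. Their sum is at most $r$ for fixed $v$ and at most one for fixed $w$. Every nonzero one has $v\in X(a,b)$ or $w\in X(b,a)$. Thus, for all $a,b>0$,
$$r\,|X(a,b)|+|X(b,a)|\geq\nu(r).\tag{8}$$

*Step 3: integration over a strip.* Let $P(x,y)=\Phi(rx,y)$ and $Q(x,y)=\Phi(y,rx)$. Then $P$ is the integral of $p(x,y)=r|X(rx,y)|$ with respect to $x$, and $Q$ is the integral of $q(x,y)=|X(y,rx)|$ with respect to $y$. We have $|P-Q|\leq3n$ by (7) and $p+q\geq\nu(r)$ by (8).

Let $K=2\sqrt{b/r}$ and $\theta>0$. We move from $(\theta,\theta)$ to $(\theta+K,\theta)$ and then to $(\theta+K,\theta+K)$, replacing $P$ with $Q$ on the second segment. This gives
$$P(\theta+K,\theta+K)-P(\theta,\theta)\geq\int_\theta^{\theta+K}p(x,\theta)\,dx+\int_\theta^{\theta+K}q(\theta+K,y)\,dy-6n.$$

Assume that $b>2K$, and integrate over $0<\theta<b-K$. The left side becomes
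$$\int_{b-K}^bP(\theta,\theta)\,d\theta-\int_0^KP(\theta,\theta)\,d\theta\leq K\,P(b,b).$$
On the right side, the nonnegative functions $p$ and $q$ are each integrated over a region that contains
$$\{(x,y):K<y<b-K,\ y<x<y+K\}.$$
This parallelogram has area $K(b-2K)$, so the right side is at least $\nu(r)K(b-2K)-6nb$. Therefore,
$$F(rb,b)\geq P(b,b)\geq\nu(r)(b-2K)-6nb/K.$$
This inequality is trivial if $b\leq2K$. Finally, $\nu(r)\leq rn$ gives $2K\nu(r)\leq4n\sqrt{rb}$, and $6nb/K=3n\sqrt{rb}$. ■

A nearly maximal flow leaves little room for additional moves. This bounds the u-value of every state in terms of those of its neighbors.

**Lemma 7** *For all neighbors $v$ and $w$ and all times $T$,*
$$\sqrt{u_T(v)+1}\leq\sqrt{\rho(v)}\,\sqrt{u_T(w)+1}+4n.$$

**Proof:** Let $r=\rho(v)$, $b=u_T(w)+1$, and $U=\{x\in S:\rho(x)\leq r\}$. By Lemma 5, every state in $N(U)$ gives its whole unit to $U$. No other state gives anything to $U$. Hence $\sum_{x\in U}\rho(x)=|N(U)|$ and
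$$\nu(r)=|N(U)|+r\,|S\setminus U|.$$

Let $Z$ be the set of times $t$ with $\beta_t<b$ for which $\sigma_t\in U$ or $\alpha_t<rb$. If $t\in Z$ and $\sigma_t\in U$, then $\sigma_{t+1}\in N(U)$, and $\alpha_{t+1}\leq b$ by (6). There are at most $(b+1)|N(U)|$ such times. There are at most $(rb+1)|S\setminus U|$ other times in $Z$. Thus,
$$|Z|\leq\nu(r)\,b+2n.$$

On the other hand, $Z$ contains all times counted by $F(rb,b)$. It also contains the times of the first $u_T(v)$ departures from $v$, since $v\in U$ and these times satisfy $\beta_t\leq u_T(w)<b$. At least $u_T(v)-rb-1$ of them have $\alpha_t\geq rb$ and are not counted by $F(rb,b)$. Lemma 6 thus gives
$$|Z|\geq\nu(r)\,b-7n\sqrt{rb}+u_T(v)-rb-1.$$
The two bounds on $|Z|$ imply
$$u_T(v)+1\leq rb+7n\sqrt{rb}+2n+2\leq(\sqrt{rb}+4n)^2.\qquad■$$

**Theorem 2** *In every connected undirected domain, Node Counting reaches a goal state after at most $16n^5R$ action executions, no matter how ties are broken.*

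**Proof:** Let $T$ be the time when Node Counting first reaches a goal state $w_0$. Then $u_T(w_0)=0$.

For any state $v$, there is a simple path $w_0,w_1,\ldots,w_d=v$ that meets every cluster in at most one contiguous piece and uses only tight edges within these pieces. To obtain it, contract the clusters, choose a simple path in the contracted graph, and connect its edges by simple paths of tight edges inside the clusters.

Within the piece in cluster $C$, the ratios alternate between $r_C$ and $1/r_C$. The product of the ratios over any subpath is therefore at most $R$, and $R\geq1$. Applying Lemma 7 along the path gives
$$\sqrt{u_T(v)+1}\leq\prod_{j=1}^d\sqrt{\rho(w_j)}+4n\sum_{i=1}^d\ \prod_{j=i+1}^d\sqrt{\rho(w_j)}\leq(1+4nd)\sqrt R\leq4n^2\sqrt R.$$
Hence $T=\sum_vu_T(v)\leq16n^5R$. ■

Theorem 2 and (5) give the upper bound in Theorem 1, which completes its proof.

(Koenig and Szymanski 1999) also asked for domain properties that guarantee polynomial performance. Theorem 2 supplies one, namely that $R$ is polynomial in $n$. For example, if the domain has a perfect matching, then every state can give its unit to its partner. This minimizes the sum of squares, and so $R=1$.

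## Comparison of Node Counting with LRTA*

LRTA* needs $O(n^2)$ action executions in the domains that we consider (Koenig and Simmons 1995). The worst cases of the two value-update rules thus compare as follows.

| Value-update rule | Worst case in undirected domains |
|---|---|
| $u(v):=1+u(w)$ (LRTA*) | $O(n^2)$ |
| $u(v):=1+u(v)$ (Node Counting) | $2^{2n/5\,\pm\,O(\log n)}$ |

Lemma 1 suggests an informal explanation of this difference. When Node Counting hops from a hub $v$ with four leaves to a hub $w$ with a large u-value, it leaves behind $u(v)\approx4u(w)$. In other words, $\log_4u(v)\approx1+\log_4u(w)$, which is the value-update rule of LRTA*. On a path of such hubs, Node Counting imitates LRTA* on the logarithms of its u-values. LRTA* writes down a value $d$ in one step, whereas Node Counting has to count up to about $4^d$. Our trees force $d$ to reach $n/5-O(\log n)$.

## Conclusion

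We showed that the worst-case number of action executions of Node Counting in undirected domains with $n$ states is $4^{n/5}$ up to a polynomial factor. This replaces the lower bound of (Koenig and Szymanski 1999) with one whose base cannot be improved. It also shows that trees of bounded degree are, up to a polynomial factor, as hard for Node Counting as any undirected domain.

Two questions remain. We did not try to optimize the polynomial factors, and we do not know the order of $W(n)/4^{n/5}$. Also, our lower bound, like that of Koenig and Szymanski, relies on a particular tie-breaking rule. Our upper bound applies to random tie breaking as well, but we do not know whether its base is optimal for the expected performance in that case.
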